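\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NNO}{\mathbb{N}}
\newcommand{\Mlt}{\mathcal{M}}
\newcommand{\col}{\boldsymbol{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\mv}[1]{\mathfrak{m}_{#1}}
\newcommand{\dv}[1]{\mathfrak{d}_{#1}}
\newcommand{\mn}{\mathit{mn}}
\newcommand{\hg}{\mathit{hg}}
\newcommand{\shg}{\mathit{shg}}
\newcommand{\pol}{\mathit{pol}}
\newcommand{\DDir}{\mathit{DDir}}
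\newcommand{\intd}{\,\mathrm{d}}

\title{Signed Hypergeometric Draws using a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobs and Stein extended the hypergeometric distribution to draws that are larger than the urn, by averaging multinomial distributions against a signed density, a dual Bernstein polynomial. Their main theorem states that the extension is conservative: draws that fit in the urn keep their usual probabilities. This paper proves that theorem by substituting $\one+\vec{t}$ for $\vec{t}$ in the equation that defines the density. The argument needs only the multinomial theorem. It treats all draw sizes at once and includes the normalisation of the density. As a supplement, the same shift verifies a closed formula for the density, for any number of colours, and thereby one for the probabilities of overdraws.
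\end{abstract}

\section{Introduction}

Consider an urn $\upsilon$ that holds $L$ coloured balls. The colours in a draw of $K$ balls follow a law that depends on what is done with each ball after it has been seen:
\begin{enumerate}
\item if it is put aside, the law is \emph{hypergeometric}, and $K$ cannot exceed $L$;
\item if it is put back, the law is \emph{multinomial}, and only the proportions $\vec{r}$ of the colours matter;
\item if it is put back with an extra copy, the law is that of \emph{P\'olya}.
\end{enumerate}
The third law is an average of the second over $\vec{r}$. The first is such an average too, provided that negative weights are admitted. This belongs to the theory of finite forms of De Finetti's theorem, see~\cite{Diaconis,Jaynes,KernsS,JansonKY}.

Jacobs and Stein~\cite{JacobsStein} single out one signed weight function $\dv{\upsilon}$, the dual Bernstein polynomial of the urn. Averaging multinomials against it makes sense for every $K$ and defines their signed hypergeometric distribution $\shg[K](\upsilon)$. Their main result~\cite[Theorem~13]{JacobsStein} compares it with the ordinary hypergeometric distribution:
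\[
\shg[K](\upsilon) \;=\; \hg[K](\upsilon) \qquad\mbox{for all } K\leq L.
\]
They reduce this to a fact recalled from~\cite{Jacobs}, namely that a hypergeometric draw from a multinomial draw is again multinomial. That fact is proved in~\cite{Jacobs} by an induction over single deletions, together with a lemma from~\cite{JacobsStaton}.

The proof given here is direct. In notation that is introduced below, it is the step
\[
\int (\vec{t}\cdot\vec{r})^{L}\,\dv{\upsilon}(\vec{r})\intd\vec{r} \;=\; \vec{t}^{\upsilon}
\qquad\Longrightarrow\qquad
\int (1+\vec{t}\cdot\vec{r})^{L}\,\dv{\upsilon}(\vec{r})\intd\vec{r} \;=\; (\one+\vec{t})^{\upsilon}.
\]
Read coefficient by coefficient, the equation on the left is the definition of $\dv{\upsilon}$ and the one on the right is the theorem. The step is the substitution $\vec{t}\mapsto\one+\vec{t}$, and it works because proportions add up to one.

The device itself is classical. It turns a probability generating function into the generating function of binomial moments, and the expansion of $(\one+\vec{t})^{\upsilon}$ is the usual route to Vandermonde's identity. The closest use that we know of is by Janson, Konstantopoulos and Yuan~\cite[Appendix~A]{JansonKY}. They apply a substitution of this kind to powers of linear forms, in order to show that the matrix behind their discrete mixing measure is invertible. Generating functions have also been used to derive identities between Bernstein polynomials, see \textit{e.g.}~\cite{Simsek}.

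This paper contributes:
\begin{enumerate}
\item a self-contained proof of the theorem of Jacobs and Stein, for all urns and all $K\leq L$, that assumes no property of draw distributions (Section~\ref{MainSec});
\item a short verification of closed formulas for $\dv{\upsilon}$ and for overdraws, which are asked for in~\cite{JacobsStein} and on which the first item does not depend (Section~\ref{OverdrawSec}).
\end{enumerate}

\section{Multisets}

Throughout, $n\geq 1$ is the number of colours and $\col=\{0,\ldots,n-1\}$. Urns and draws are multisets over $\col$, that is, functions $\varphi\colon\col\to\NNO$. As in~\cite{JacobsStein}, we may write them as $\sum_i\varphi(i)\ket{i}$. They form a set $\Mlt(\col)$, and those of size $\|\varphi\|\coloneqq\sum_i\varphi(i)$ equal to $K$ form the finite subset $\Mlt[K](\col)$. Sums and the order $\leq$ are pointwise. We write $\one$ for the vector, or multiset, all of whose entries are $1$.

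\begin{definition}
For $\varphi,\upsilon\in\Mlt(\col)$ and $\vec{t},\vec{r}\in\R^n$, put $\vec{t}\cdot\vec{r}\coloneqq\sum_i t_ir_i$ and
\[
\varphi!\coloneqq\prod_i\varphi(i)!,\qquad
\binom{\upsilon}{\varphi}\coloneqq\prod_i\binom{\upsilon(i)}{\varphi(i)},\qquad
\vec{t}^{\varphi}\coloneqq\prod_i t_i^{\varphi(i)},\qquad
\mv{\varphi}(\vec{r})\coloneqq\frac{\|\varphi\|!}{\varphi!}\,\vec{r}^{\varphi}.
\]
As usual $0^0=1$, and $\binom{\upsilon}{\varphi}=0$ unless $\varphi\leq\upsilon$. The $\mv{\varphi}$ are the \emph{multinomials}, or Bernstein polynomials.
\end{definition}

In this notation the multinomial theorem, and the binomial theorem applied to each colour, read:
\begin{align}
(\vec{t}\cdot\vec{r})^{K} &\;=\; \sum_{\varphi\in\Mlt[K](\col)}\mv{\varphi}(\vec{r})\,\vec{t}^{\varphi}, \label{MultEqn}\\
(\one+\vec{t})^{\upsilon} &\;=\; \sum_{\varphi\in\Mlt(\col)}\binom{\upsilon}{\varphi}\,\vec{t}^{\varphi}. \label{BinEqn}
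\end{align}

\section{Ordinary and signed distributions}

The distributions on $\col$ form the simplex $\Delta^n\coloneqq\{\vec{r}\in\R_{\geq0}^n \mid \one\cdot\vec{r}=1\}$. We integrate over it with Lebesgue measure in the first $n-1$ coordinates. For $n=1$ this means evaluation at its only point. A \emph{signed distribution} on a finite set is a real-valued function with sum $1$, and a \emph{signed density} on $\Delta^n$ is a real-valued function with integral $1$.

\begin{definition}\label{DrawDef}
Let $\vec{r}\in\Delta^n$ and $\upsilon\in\Mlt[L](\col)$. The \emph{multinomial} and \emph{hypergeometric} probabilities of a draw $\varphi\in\Mlt[K](\col)$ are
\[
\mn[K](\vec{r})(\varphi)\coloneqq\mv{\varphi}(\vec{r})
\qquad\mbox{and, for $K\leq L$,}\qquad
\hg[K](\upsilon)(\varphi)\coloneqq\binom{\upsilon}{\varphi}\Big/\binom{L}{K}.
\]
\end{definition}

\section{Dual bases}

Let $P_L(\Delta^n)$ be the space of polynomial functions on $\Delta^n$ of degree at most $L$, and write $\inprod{f}{g}\coloneqq\int_{\Delta^n}f(\vec{r})\,g(\vec{r})\intd\vec{r}$. The following standard lemma only says that the polynomials of~\cite[Definition~9]{JacobsStein} are well defined.

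\begin{lemma}\label{DualLem}
The $\mv{\psi}$ with $\psi\in\Mlt[L](\col)$ are a basis of $P_L(\Delta^n)$. For each $\upsilon\in\Mlt[L](\col)$ there is exactly one $\dv{\upsilon}\in P_L(\Delta^n)$ with
\begin{equation}\label{DualEqn}
\inprod{\mv{\psi}}{\dv{\upsilon}}\;=\;\delta_{\psi,\upsilon}
\qquad\mbox{for all }\psi\in\Mlt[L](\col).
\end{equation}
\end{lemma}

\begin{proof}
The $\mv{\psi}$ span, because any monomial of lower degree can be multiplied by a power of $\one\cdot\vec{r}=1$. They are independent, because a homogeneous polynomial that vanishes on $\Delta^n$ vanishes on the positive orthant, by scaling, and so is zero. Since $\inprod{-}{-}$ is positive definite on $P_L(\Delta^n)$, this basis has a unique dual basis.
\end{proof}

\section{Dual Dirichlet and signed hypergeometric}\label{MainSec}

We can now state the construction of Jacobs and Stein and prove their theorem.

\begin{definition}[{\cite[Definition~12]{JacobsStein}}]
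The \emph{dual Dirichlet} distribution $\DDir(\upsilon)$ of an urn $\upsilon\in\Mlt(\col)$ is the signed measure on $\Delta^n$ with density $\dv{\upsilon}$. For any $K\in\NNO$, the \emph{signed hypergeometric} distribution is the average of $\mn[K]$ over $\DDir(\upsilon)$:
\[
\shg[K](\upsilon)(\varphi)\;\coloneqq\;\inprod{\mv{\varphi}}{\dv{\upsilon}}
\qquad\mbox{for }\varphi\in\Mlt[K](\col).
\]
\end{definition}

We do not assume that these have total mass one. That will follow from the theorem.

\begin{theorem}\label{MainThm}
For every urn $\upsilon\in\Mlt[L](\col)$ and every $K\leq L$ one has $\shg[K](\upsilon)=\hg[K](\upsilon)$.
\end{theorem}

\begin{proof}
By~\eqref{MultEqn} and~\eqref{DualEqn}, for all $\vec{t}\in\R^n$,
\[
\vec{t}^{\upsilon}\;=\;\int_{\Delta^n}(\vec{t}\cdot\vec{r})^{L}\,\dv{\upsilon}(\vec{r})\intd\vec{r}.
\]
Substitute $\one+\vec{t}$ for $\vec{t}$. On the simplex $(\one+\vec{t})\cdot\vec{r}=1+\vec{t}\cdot\vec{r}$, so the binomial theorem and~\eqref{MultEqn} give
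\[
(\one+\vec{t})^{\upsilon}
\;=\;\int_{\Delta^n}(1+\vec{t}\cdot\vec{r})^{L}\,\dv{\upsilon}(\vec{r})\intd\vec{r}
\;=\;\sum_{K=0}^{L}\binom{L}{K}\sum_{\varphi\in\Mlt[K](\col)}\inprod{\mv{\varphi}}{\dv{\upsilon}}\,\vec{t}^{\varphi}.
\]
Comparing coefficients of $\vec{t}^{\varphi}$ with~\eqref{BinEqn} yields $\binom{\upsilon}{\varphi}=\binom{L}{K}\inprod{\mv{\varphi}}{\dv{\upsilon}}$, which is the claim.
\end{proof}

Two facts that precede the theorem in~\cite{JacobsStein}, as Proposition~10 and Proposition~3\,(3), are now consequences of it.

\begin{corollary}\label{MainCor}
\begin{enumerate}
\item Each $\dv{\upsilon}$ is a signed density, and $\shg[K](\upsilon)$ is a signed distribution for every $K\in\NNO$, overdraws included.
\item\label{ElevationItem} A hypergeometric draw from a multinomial draw is multinomial: for $K\leq L$, $\varphi\in\Mlt[K](\col)$ and $\vec{r}\in\Delta^n$,
\[
\mn[K](\vec{r})(\varphi)\;=\;\sum_{\upsilon\in\Mlt[L](\col)}\hg[K](\upsilon)(\varphi)\cdot\mn[L](\vec{r})(\upsilon).
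\]
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
\item The case $K=0$ of the theorem is $\int\dv{\upsilon}=1$. For any $K$, the $\mv{\varphi}$ with $\|\varphi\|=K$ add up to $1$ on $\Delta^n$, by~\eqref{MultEqn} at $\vec{t}=\one$. Hence $\sum_{\varphi}\inprod{\mv{\varphi}}{\dv{\upsilon}}=\int\dv{\upsilon}=1$.
\item Expand $\mv{\varphi}\in P_L(\Delta^n)$ in the basis of Lemma~\ref{DualLem}. By~\eqref{DualEqn} the coefficient of $\mv{\upsilon}$ is $\inprod{\mv{\varphi}}{\dv{\upsilon}}$, which equals $\hg[K](\upsilon)(\varphi)$. \qedhere
\end{enumerate}
\end{proof}

The second item shows what has been saved. The argument printed in~\cite{JacobsStein} is also brief, but it takes this identity as given, and the identity carries all of the combinatorial content of the theorem. Its source is~\cite[Corollary~7]{Jacobs}, which rests on two further results. One writes $\hg[K]$ as an iterate of the draw-delete channel~\cite[Theorem~6]{Jacobs}, and the other says that this channel commutes with multinomials~\cite{JacobsStaton}.

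In geometric design the same identity is called degree elevation, see \textit{e.g.}~\cite{deBoor,FengK}, and it has a shorter textbook proof. One multiplies $\mv{\varphi}$ by $(\one\cdot\vec{r})^{L-K}$, expands, reindexes the sum over the urns $\upsilon\geq\varphi$, and rearranges a quotient of three multinomial coefficients into the hypergeometric probability. Pairing with $\dv{\upsilon}$ then gives the theorem. The proof above dispenses with this calculation too. It has no intermediate identity, reindexing or cancellation of factorials: the numerator $\binom{\upsilon}{\varphi}$ and the denominator $\binom{L}{K}$ are read off from the two sides of one equation.

\section{Overdraws in closed form}\label{OverdrawSec}

For more than two colours, the densities $\dv{\upsilon}$ are computed in~\cite{JacobsStein} by inverting a matrix, and an explicit formula is left as further work. Dual Bernstein bases in several variables have been studied in~\cite{ZhaoS,Wu,LewanowiczKW}. We claim no priority for the formula below. It can also be extracted from the orthogonal polynomial kernels of Griffiths and Span\`o~\cite[Proposition~2.1]{GriffithsS}, by summing over the degrees up to $L$ and taking Bernstein coefficients. The shift by $\one$ verifies it without orthogonal polynomials. The only additional ingredient is Dirichlet's classical integral:
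\begin{equation}\label{DirEqn}
\int_{\Delta^n}\vec{r}^{\chi}\intd\vec{r}\;=\;\frac{\chi!}{(\|\chi\|+n-1)!}
\qquad\mbox{for }\chi\in\Mlt(\col).
\end{equation}

\begin{proposition}\label{FormulaProp}
For $\upsilon\in\Mlt[L](\col)$ and $\vec{r}\in\Delta^n$,
\[
\dv{\upsilon}(\vec{r})\;=\;\sum_{\alpha\leq\upsilon}(-1)^{L-\|\alpha\|}\binom{\upsilon}{\alpha}\,
\frac{(L+\|\alpha\|+n-1)!}{L!\;\alpha!}\;\vec{r}^{\alpha}.
\]
\end{proposition}

\begin{proof}
The right-hand side is a function $f\in P_L(\Delta^n)$, so it suffices to check~\eqref{DualEqn} for $f$. For $\psi\in\Mlt[L](\col)$, Equation~\eqref{DirEqn} gives
\[
\inprod{\mv{\psi}}{f}\;=\;\sum_{\alpha\leq\upsilon}(-1)^{L-\|\alpha\|}\binom{\upsilon}{\alpha}\binom{\psi+\alpha}{\psi}.
\]
By~\eqref{BinEqn} this is the coefficient of $\vec{t}^{\psi}$ in
\[
\sum_{\alpha\leq\upsilon}(-1)^{L-\|\alpha\|}\binom{\upsilon}{\alpha}(\one+\vec{t})^{\psi+\alpha}
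\;=\;(\one+\vec{t})^{\psi}\,\big((\one+\vec{t})-\one\big)^{\upsilon}
\;=\;(\one+\vec{t})^{\psi}\,\vec{t}^{\upsilon}.
\]
The part of degree $L$ of the last polynomial is $\vec{t}^{\upsilon}$, so the coefficient is $\delta_{\psi,\upsilon}$.
\end{proof}

This expresses overdraws in terms of the third mode of drawing. The P\'olya distribution of the urn $\one+\alpha$ is given on $\varphi\in\Mlt[K](\col)$ by
\[
\pol[K](\one+\alpha)(\varphi)\;\coloneqq\;\binom{\varphi+\alpha}{\varphi}\Big/\binom{K+\|\alpha\|+n-1}{K}.
\]

\begin{corollary}\label{OverdrawCor}
For every urn $\upsilon\in\Mlt[L](\col)$ and every $K\in\NNO$,
\[
\shg[K](\upsilon)\;=\;\sum_{\alpha\leq\upsilon}(-1)^{L-\|\alpha\|}\binom{\upsilon}{\alpha}\binom{L+\|\alpha\|+n-1}{L}\cdot\pol[K](\one+\alpha).
\]
\end{corollary}

\begin{proof}
For $\varphi\in\Mlt[K](\col)$, Equation~\eqref{DirEqn} gives
\[
\inprod{\mv{\varphi}}{\vec{r}^{\alpha}}
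\;=\;\frac{K!\;(\varphi+\alpha)!}{\varphi!\;(K+\|\alpha\|+n-1)!}
\;=\;\frac{\alpha!}{(\|\alpha\|+n-1)!}\cdot\pol[K](\one+\alpha)(\varphi).
\]
Apply this to each term in Proposition~\ref{FormulaProp}.
\end{proof}

In Appendix~\ref{ExampleApp} both formulas are compared with values computed in~\cite{JacobsStein}.

\section{Conclusions and further work}

The definition of the dual Dirichlet density and the conservativity of signed hypergeometric draws are the same polynomial identity, expanded once around $\vec{t}=\mathbf{0}$ and once around $\vec{t}=\one$. Beyond the size of the urn, Corollary~\ref{OverdrawCor} describes a signed draw as an alternating sum of ordinary P\'olya draws, with one term for each sub-urn and with integer weights that do not depend on $K$. This does not yet give overdraws an operational meaning, but it may be a useful starting point for finding one.

\appendix
\section{Examples}\label{ExampleApp}

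Both examples use $n=3$ colours.

\begin{example}
For the urn $2\ket{0}$, Proposition~\ref{FormulaProp} gives
\[
\dv{2\ket{0}}(\vec{r})\;=\;\tfrac{4!}{2!}-2\cdot\tfrac{5!}{2!}\,r_0+\tfrac{6!}{2!\,2!}\,r_0^2\;=\;12-120\,r_0+180\,r_0^2.
\]
Inverting a $6\times6$ matrix, as in~\cite[Example~19]{JacobsStein}, gives $72r_0^2-96r_0(r_1+r_2)+12(r_1+r_2)^2$. The two agree, since $r_1+r_2=1-r_0$.
\end{example}

\begin{example}
We draw four balls from the urn $\upsilon=1\ket{0}+1\ket{1}+1\ket{2}$. For a draw $\varphi$, let $e_1,e_2,e_3$ be the elementary symmetric functions of the three numbers $\varphi(i)+1$. Corollary~\ref{OverdrawCor} becomes
\[
\shg[4](\upsilon)(\varphi)\;=\;4\left(-\frac16+\frac{e_1}{7}-\frac{e_2}{8}+\frac{e_3}{9}\right).
\]
Up to a permutation of the colours there are four draws:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
\varphi & 4\ket{0} & 3\ket{0}+1\ket{1} & 2\ket{0}+2\ket{1} & 2\ket{0}+1\ket{1}+1\ket{2}\\ \hline
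(e_1,e_2,e_3) & (7,11,5) & (7,14,8) & (7,15,9) & (7,16,12)\\
\shg[4](\upsilon)(\varphi) & \frac{1}{18} & -\frac19 & -\frac16 & \frac23
\end{array}
\]
These exact values confirm the fractions $\frac{7}{126}$, $-\frac{14}{126}$, $-\frac{21}{126}$ and $\frac{84}{126}$ that were inferred from numerical output in~\cite[Example~20]{JacobsStein}.
\end{example}

\end{document}
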